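# A CONVEX SCALARIZATION THAT MAKES THE INVERSE-FREE NEWTON METHOD SUPERLINEAR FOR TWO EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse-free Newton method replaces a system $f(x)=0$ by one equation $\Phi(f(x))=0$, and takes Newton steps along the gradient. We ask how much can be gained by the choice of $\Phi$. For $m\ge2$ equations, no norm guarantees a convergence factor below $(\kappa^2-1)/(\kappa^2+1)$ on linear systems of condition number $\kappa$, and the Euclidean norm attains this factor. For two equations, an explicit convex $\Phi$ gives Q-superlinear convergence for every system with Lipschitz Jacobian, from every point near a regular solution. The relative deviation of this $\Phi$ from the Euclidean norm is $O(s^{-2}\log^4 s)$, where $s=\log(1/\|f\|)$. The exponent $2$ is best possible among convex functions.

*Key words and phrases.* Directional Newton method, Inverse-free method, Polyak step, Superlinear convergence, Lower bounds.

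## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ have Jacobian $J_f$. A solution of

$$f(x)=0 \tag{1}$$

is *regular* if $J_f$ has rank $m$ there. Levin and Ben-Israel [9] proposed to solve (1) without inverting a matrix, as follows.

**Step 1:** Choose a *scalarization*, that is, a function $\Phi$ defined near $0\in\mathbb R^m$, zero at the origin and positive elsewhere. Put

$$F(x):=\Phi(f(x)). \tag{2}$$

**Step 2:** Apply the directional Newton method [8] to $F$,

$$x^{k+1}:=N(x^k),\qquad N(x):=x-\frac{F(x)}{\|\nabla F(x)\|^2}\,\nabla F(x). \tag{3}$$

Here $\|\cdot\|$ is the Euclidean norm, and the iteration stops if it reaches a solution. Where a convex $\Phi$ is not differentiable, a subgradient replaces $\nabla\Phi$. In optimization, (3) is known as the Polyak step [10].

The scalarization of [9] is $\sum_i\big(\sqrt{r_i^2+\theta_i^2}-\theta_i\big)$, and it was intended to give quadratic convergence. However, if all $\theta_i>0$ then $F$ is smooth and nonnegative, so $\nabla F$ vanishes at every solution. The hypotheses of [9, Theorem 2] then cannot be met: in the notation of that paper, they place a solution in a ball where $\|\nabla F\|\ge 1/B-MR>0$. If all $\theta_i=0$, the scalarization is the $\ell_1$ norm. This leaves the question of what a fixed $\Phi$, chosen without knowledge of $f$, can achieve.

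The natural benchmark is

$$\rho_\kappa:=\frac{\kappa^2-1}{\kappa^2+1},$$

where $\kappa$ is the condition number of the Jacobian. For linear systems and $\Phi(r)=\|r\|$, the method (3) is the minimal error method [6], whose worst factor is $\rho_\kappa$. The closest earlier lower bound is due to He, Gao, Jiang, Udell and Zhang [7, Theorem 3.1]. In our notation, it gives orbits with factor $\rho_\kappa$ for $\Phi(r)=\|r\|^p$, where $p>1/2$ and $\kappa$ is large enough.

The known superlinear relatives of (3) store earlier information. The steps of Barzilai and Borwein [3] and of Yuan [11], which are respectively R-superlinear and finite for convex quadratics in two variables, use the previous iteration. The method of Charisopoulos and Davis [4] works in any dimension, but collects several linearizations and solves linear systems with them.

Our results are the following.

- Theorem 1 shows, for all $m\ge2$, that no norm guarantees a factor below $\rho_\kappa$. It also shows that no differentiable scalarization guarantees a smaller factor for a single step.
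- Theorem 2 extends the lower bound along orbits to convex $\Phi$ that approach the Euclidean norm quickly. A relative deviation $O(s^{-2}(\log s)^{-2-\varepsilon})$, with $s=\log(1/\|r\|)$, is sufficient.
- Theorem 3, the main result, concerns $m=2$ and any $n\ge2$. For one convex $\Phi$, with deviation $O(s^{-2}\log^4s)$, every orbit starting near a regular solution of a system with Lipschitz Jacobian either terminates or has error ratios $O(\log^3k/k)$.

Thus for two equations superlinear convergence is possible with Step 2 unchanged and a convex function in Step 1. The lower bounds are proved in § 2. The function is constructed in § 3 and applied in § 4. Examples and limitations are given in § 5.

## 2. Lower Bounds for the Directional Newton Method (3)

In this section $m=n\ge2$ and $f(x)=Ax$, where $A$ is nonsingular with condition number $\kappa$. Let $B:=A^TA$. For the Euclidean norm, the iteration (3) and its error ratio are

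$$N_0(x):=x-\frac{x\cdot Bx}{\|Bx\|^2}\,Bx,\qquad \rho(x):=\frac{\|N_0(x)\|}{\|x\|}.$$

The following lemma is classical. Part (b) is the analogue of a monotonicity property of steepest descent, see [2].

**Lemma 1.** (a) $\max_{x\neq0}\rho(x)=\rho_\kappa$. (b) If $N_0(x)\ne0$, then $\rho(N_0(x))\ge\rho(x)$.

*Proof.* The point $y:=N_0(x)$ is the orthogonal projection of $x$ on $(Bx)^\perp$. Hence
$$\rho(x)^2=1-\frac{(x\cdot Bx)^2}{\|x\|^2\|Bx\|^2},$$
and (a) is the Kantorovich inequality with its case of equality. Since $B$ is symmetric, $x\in(By)^\perp$. The projection of $y$ on $(By)^\perp$ therefore has length at least $y\cdot x/\|x\|=\|y\|^2/\|x\|$, which is (b). □

**Theorem 1.** Let $m\ge2$ and $\kappa>1$.

(a) For every norm $\Phi$ on $\mathbb R^m$ there are a matrix $A$ of condition number $\kappa$, a number $q\ge\rho_\kappa$, and a ray of initial points for which
$$\|x^k\|=q^k\|x^0\|,\qquad k=0,1,\dots$$
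If the norm is not differentiable, this holds for a suitable choice of subgradients.

(b) Let $\Phi$ be any scalarization that is differentiable, with nonzero gradient, in a punctured neighborhood of $0$. Then there is a matrix $A$ of condition number $\kappa$ for which
$$\limsup_{x\to0}\frac{\|N(x)\|}{\|x\|}\ge\rho_\kappa .$$

*Proof of* (a). We use the extremal argument behind Auerbach's lemma, see [5]. Choose $r_1,r_2$ with $\Phi(r_1)=\Phi(r_2)=1$ that maximize the Euclidean area $\|r_1\wedge r_2\|$. Replacing $r_2$ by $-r_2$ if necessary, we may assume that their angle $\gamma$ is at most $\pi/2$.

Let $\Pi$ be their plane, and let $g_1,g_2\in\Pi$ be the dual basis. For every $r\in\mathbb R^m$,
$$|g_1\cdot r|\le\frac{\operatorname{dist}(r,\mathbb Rr_2)}{\operatorname{dist}(r_1,\mathbb Rr_2)}=\frac{\|r\wedge r_2\|}{\|r_1\wedge r_2\|}\le\Phi(r).$$
So $g_1$ is a subgradient of $\Phi$ along the ray of $r_1$. Likewise, $g_2$ is a subgradient along the ray of $r_2$.

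Take orthonormal coordinates in which $r_1,r_2$ have the directions $(\cos\frac\gamma2,\pm\sin\frac\gamma2,0,\dots,0)$, and let $A:=\operatorname{diag}(1,\kappa,1,\dots,1)$. The rays of $A^{-1}r_1$ and $A^{-1}r_2$ lie in $\Pi$. Their angle $\gamma'$ satisfies $\tan\frac{\gamma'}2=\kappa^{-1}\tan\frac\gamma2\le\kappa^{-1}$, so $q:=\cos\gamma'\ge\rho_\kappa$.

On the first ray, (3) is the orthogonal projection on $(A^Tg_1)^\perp$. The vector $A^Tg_1$ lies in $\Pi$ and is orthogonal to $A^{-1}r_2$. Hence the first ray is mapped to the second, and lengths are multiplied by $q$. The second ray is mapped to the first in the same way.

*Proof of* (b). For large $i$, let $r_i$ maximize $\Phi$ on the sphere of radius $1/i$. Then
$$\frac{\nabla\Phi(r_i)}{\Phi(r_i)}=\frac{r_i}{t_i\|r_i\|^2}$$
for some $t_i\ne0$. Pass to a subsequence along which $r_i/\|r_i\|\to v$ and $t_i\to t\in[-\infty,\infty]$.

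Let $A$ be symmetric with spectrum $\{1,\kappa\}$, and put $x_i:=A^{-1}r_i$. Then
$$N(x_i)=(I-\eta_iB)x_i,\qquad \eta_i\to t/\|Av\|^2 .$$
If $|1-t|\ge\rho_\kappa$, choose $A$ with $Av=v$. The error ratios then tend to $|1-t|$. Otherwise $1<t(\kappa^2+1)/2<\kappa^2$, and we choose $A$ with $\|Av\|^2=t(\kappa^2+1)/2$. Then $I-\eta_iB$ tends to a symmetric matrix with spectrum $\{\pm\rho_\kappa\}$. □

By Lemma 1(a), the Euclidean norm attains both bounds. Part (b) excludes a local estimate $\|N(x)\|\le C\|x\|^2$ for all systems. It does not exclude superlinear convergence of each individual orbit. The next theorem does, for convex functions very close to the Euclidean norm.

**Theorem 2.** Let $\Phi$ be a convex scalarization satisfying, near $0$,
$$\big|\Phi(r)-\|r\|\big|\le\beta(s)\,\|r\|,\qquad s=\log\frac1{\|r\|},$$
where $\beta$ is positive and nonincreasing, and

$$\int^\infty\sqrt{\beta(s)}\,ds<\infty. \tag{4}$$

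Then for every $A$ of condition number $\kappa>1$, and every $\varepsilon>0$, there are initial points $x^0\neq 0$ arbitrarily close to $0$ for which
$$\|x^{k+1}\|\ge(\rho_\kappa-\varepsilon)\|x^k\|,\qquad k=0,1,\dots,$$
whichever subgradients are used.

*Proof.* Let $g$ be a subgradient at a small $r\neq 0$, and let $v$ be a unit vector. Put $\eta:=\sqrt{\beta(s-1)}$ and $t:=\eta\|r\|$. Then
$$t\,g\cdot v\le\Phi(r+tv)-\Phi(r)\le t\,\frac{r\cdot v}{\|r\|}+\frac{t^2}{2\|r\|}+\frac52\eta^2\|r\| .$$
Therefore $\big\|g-r/\|r\|\big\|\le3\eta$. Writing $\eta_k$ for the value of $\eta$ at $r=Ax^k$, we get

$$x^{k+1}=N_0(x^k)+O(\eta_k\|x^k\|). \tag{5}$$

Take $x^0$ small, with $\rho(x^0)=\rho_\kappa$. By (5) and Lemma 1(a), all error ratios are at most $(1+\rho_\kappa)/2$. By (4), the sum $\sum_k\eta_k$ then tends to $0$ with $\|x^0\|$.

The function $\rho$ is homogeneous of degree $0$ and Lipschitz on the unit sphere. As long as $\rho(x^k)\ge\rho_\kappa/2$, (5) and Lemma 1(b) give
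$$\rho(x^{k+1})\ge\rho(x^k)-C\eta_k .$$
For small $x^0$, induction gives $\rho(x^k)\ge\rho_\kappa-C\sum_i\eta_i$ for all $k$. Another use of (5) completes the proof. □

## 3. A Convex Scalarization

From now on $m=2$. Write a small nonzero vector as $r=e^{-s}(\cos\alpha,\sin\alpha)$, and define the following functions of $s$:

$$\ell:=\log s,\quad \omega:=\frac{\ell^2}{s},\quad u:=\frac{\ell^4}{s},\quad L:=\log\frac1u,\quad a:=\frac{\omega L}{16s},\quad b:=\frac{\ell^4}{s^2}. \tag{6}$$

As $s\to\infty$ we have $L\sim\ell$ and $a\sim\ell^3/(16s^2)=o(b)$. Our scalarization is given by $\Phi_*(0):=0$ and

$$\boxed{\ \Phi_*(r):=\|r\|\,H(\alpha,s),\qquad H:=1+b+a\arctan\frac{\sin(4\alpha-\ell)}{e^{\omega}-\cos(4\alpha-\ell)}\ } \tag{7}$$

Before the proofs, we explain the idea. With the Euclidean norm, successive residuals of a linear system are perpendicular, so $4\alpha$ is constant modulo $2\pi$ along an orbit. Its value determines the convergence factor. That factor is small only if the residual is nearly an eigenvector of $J_fJ_f^T$.

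The last term of (7) is a smoothed sawtooth. Its steep edge lies at $4\alpha=\log s$, and so revolves as the residual decreases. The edge pushes the angle of the orbit ahead of it, but only by a limited amount per iteration. Near an eigenvector, $s$ grows so much per iteration that the edge overtakes the orbit and leaves it there. Later revolutions carry the orbit closer still. This resembles the loss of phase locking in a driven oscillator [1].

We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Let

$$P(\psi,\omega):=\frac{\sinh\omega}{2(\cosh\omega-\cos\psi)}=\big(1+O(\omega^2)\big)\frac{\omega}{\omega^2+4\sin^2(\psi/2)} . \tag{8}$$

**Lemma 2.** On a sufficiently small disc about $0$, the function $\Phi_*$ is convex, even, and real analytic off the origin, and
$$\|r\|\le\Phi_*(r)\le(1+2b)\|r\| .$$
Moreover, with $P=P(4\alpha-\ell,\omega)$,

$$H_\alpha=4a\big(P-\tfrac12\big),\qquad -H_s\asymp\frac{aP+b}{s}. \tag{9}$$

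*Proof.* Evenness, analyticity and the bounds on $\Phi_*$ follow directly from (7), since $a=o(b)$. Put
$$g(\psi,\omega):=\arctan\frac{\sin\psi}{e^\omega-\cos\psi}=\sum_{j\ge1}\frac{e^{-j\omega}\sin j\psi}{j},\qquad Q:=\frac1{e^{\omega-i\psi}-1}.$$
Then
$$g_\psi=\operatorname{Re}Q=P-\tfrac12,\qquad g_\omega=-\operatorname{Im}Q,\qquad P=\tfrac12(e^{2\omega}-1)|Q|^2 .$$
For small $\omega$ we have $\frac13\le|Q|\le1/\omega$ and $|Q|^2\le P/\omega$. All derivatives of $g$ of order at most two are $O(|Q|^2)$.

For $h\in\{a,b,\omega\}$ we have $h'=O(h/s)$ and $h''=O(h/s^2)$. Also $b'\sim-2b/s$. The formula for $H_\alpha$ is now clear, and
$$H_s=b'+a'g-\frac as\big(P-\tfrac12\big)-a\omega'\operatorname{Im}Q=-\frac{aP+(2+o(1))\,b}{s}.$$
This proves (9).

Let $E:=(aP+b)/s$. Differentiating again gives
$$H_{ss}=O\Big(\frac b{s^2}+\frac{aP}{\omega s^2}\Big)=O\Big(\frac E{\ell^2}\Big),\qquad H_{\alpha\alpha}=O\Big(\frac a{\omega^2}\Big)=O\Big(\frac1\ell\Big),$$
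$$H_{\alpha s}^2=O\Big(\frac{a^2|Q|^4}{s^2}\Big)=O\Big(\frac{aP}{s}\cdot\frac{a}{s\omega^3}\Big)=O\Big(\frac E{\ell^3}\Big).$$
In the orthonormal polar frame, the Hessian of $\Phi_*$ is
$$\frac1{\|r\|}\begin{pmatrix}H_{ss}-H_s&-H_{\alpha s}\\-H_{\alpha s}&H-H_s+H_{\alpha\alpha}\end{pmatrix}.$$
In this matrix the first diagonal entry is $\asymp E$, the second tends to $1$, and the square of the off-diagonal entry is $o(E)$. So the Hessian is positive definite for large $s$. Hence $\Phi_*$ is convex on every segment of a small disc that misses the origin, and by continuity on every segment. □

## 4. Application to the Solution of Two Equations

**Theorem 3.** Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R^2$ have a Lipschitz Jacobian near a regular solution $x^*$. Let $F:=\Phi_*\circ f$, with $\Phi_*$ given by (7). Then, for every $x^0$ sufficiently close to $x^*$, the method (3) either stops at a solution, or converges to a solution $x^\infty$ with

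$$\frac{\|x^{k+1}-x^\infty\|}{\|x^k-x^\infty\|}=O\Big(\frac{\log^3k}{k}\Big),\qquad k\to\infty. \tag{10}$$

The implied constant may depend on $f$ and $x^0$.

*Proof.* We first establish linear convergence. We then derive a recursion for the angle of the residual, and show that this angle approaches an eigenvector direction.

**Linear convergence.** Let $v:=(\cos\alpha,\sin\alpha)$ and $v^\perp:=(-\sin\alpha,\cos\alpha)$. Then

$$p:=\frac{\nabla\Phi_*(r)}{\Phi_*(r)}=\frac{(1+\delta)v+\tau v^\perp}{\|r\|},\qquad \delta:=-\frac{H_s}H,\quad \tau:=\frac{H_\alpha}H . \tag{11}$$

By (8) and (9), $\tau=O(\ell/s)$ and $\delta=O(\ell/s^2)$.

Put $r:=f(x)$ and $G(x):=J_f(x)J_f(x)^T$. Near $x^*$, the step (3) is $-J_f(x)^Tp/(p\cdot G(x)p)$, and its length is $O(\|r\|)$. Therefore

$$f(N(x))=r-\frac{G(x)p}{p\cdot G(x)p}+O(\|r\|^2). \tag{12}$$

Let $G_*:=G(x^*)$. As $x\to x^*$, the right side of (12) differs by $o(\|r\|)$ from
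$$r-\frac{\|r\|^2\,G_*r}{r\cdot G_*r}.$$
By Lemma 1(a) with $A=G_*^{1/2}$, this last map reduces $\|G_*^{-1/2}r\|$ by a fixed factor less than $1$.

So, for $x^0$ close to $x^*$, the residuals $r^k:=f(x^k)$ and the steps decay geometrically. The iterates stay near $x^*$ and converge to a regular solution $x^\infty$. Summing the steps, and using that $f$ is Lipschitz, we get

$$\|x^k-x^\infty\|\asymp\|r^k\|. \tag{13}$$

Assume from now on that the method does not stop, and let $G:=G(x^\infty)$. By (13), equation (12) holds along the orbit with $G$ in place of $G(x^k)$. Let $(s_k,\alpha_k)$ be the coordinates of $r^k$, and define
$$\sigma_k:=-\log\|G^{-1/2}r^k\|,\qquad \lambda_k:=\sigma_{k+1}-\sigma_k,\qquad \varphi_k:=4\alpha_k \pmod{2\pi}.$$
Then $s_k=\sigma_k+O(1)$. The contraction argument, now with $G$, gives $\lambda_k\ge\lambda>0$ for some $\lambda$ and all large $k$.

We write $\ell_k,\omega_k,u_k,L_k,a_k$ for the functions (6) evaluated at $\sigma_k$. They differ from their values at $s_k$ by factors $1+O(1/\sigma_k)$. All indices below are large, so $\omega_k$, $u_k$ and $a_k$ are decreasing. Our aim is to prove

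$$\|r^{k+1}\|/\|r^k\|=O(u_k). \tag{14}$$

**The recursion for the angle.** By (11) and (12),

$$\frac{r^{k+1}}{\|r^k\|}=-\frac{v^\perp\cdot Gv}{v\cdot Gv}\,v^\perp+O\Big(\frac{\ell_k}{\sigma_k}\Big). \tag{15}$$

The error term is $o(u_k)$. If $G$ is a multiple of the identity, the main term vanishes and (14) follows.

Otherwise, all eigenvectors of $G$ have the same value $\varphi^*$ of $4\alpha$ modulo $2\pi$. Let
$$d_k:=\operatorname{dist}(\varphi_k,\ \varphi^*+2\pi\mathbb Z).$$
The quantity $|v^\perp\cdot Gv|$ is a positive constant times $|\sin\frac12(\varphi_k-\varphi^*)|$, so the main term of (15) has length $\asymp d_k$. It remains to prove

$$d_k=O(u_k). \tag{16}$$

By (15) there is a constant $C_0\ge 0$, depending only on $G$, with the following property. For each fixed $c>0$, and all sufficiently large $k$ with $d_k\ge cu_k$,
$$|\lambda_k+\log d_k|\le C_0 .$$
Fix $M:=e^{C_0+1}$ and $c:=1/(3M)$. Call the index $k$ *admissible* if $d_k\ge cu_k$. For admissible $k$ we have $\lambda_k=O(\ell_k)$, and

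$$d_k\ge Mu_k\ \Longrightarrow\ \lambda_k\le L_k-1, \tag{17a}$$
$$d_k\le 3cu_k\ \Longrightarrow\ \lambda_k\ge L_k+1. \tag{17b}$$

Let $k$ be admissible, and evaluate $p,\delta,\tau,b,P$ at $r^k$. The scalar product of (12) with $p$ gives
$$p\cdot r^{k+1}=\delta+O(\|r^k\|)=O(\delta),$$
because $\delta$ is at least a constant times $b/s_k$, by (9). Also $\|p\|\,\|r^{k+1}\|\asymp d_k\ge cu_k$. Thus $r^{k+1}$ is perpendicular to $p$ up to an angle
$$O(\delta/u_k)=O\big(a_kP/\ell_k^4\big)+O(a_k).$$
By (11), the polar angle of $p$ is
$$\alpha_k+\arctan\frac{\tau}{1+\delta}=\alpha_k+H_\alpha\,(1+O(b)).$$
On multiplying the angles by $4$, the right angle disappears modulo $2\pi$. Using (9),
$$\varphi_{k+1}-\varphi_k=16a_kP\,\big(1+O(\ell_k^{-4})\big)+O(a_k)\pmod{2\pi}.$$

Now define
$$y_k:=\log\sigma_k-\varphi_k,\qquad w_k:=\frac{\omega_k^2}{\omega_k^2+4\sin^2(y_k/2)}\in(0,1].$$
The first argument of $P$ is $\varphi_k-\log s_k=-y_k+O(\omega_k/\ell_k^2)$. The logarithmic derivative in $\psi$ of the last fraction in (8) is $O(1/\omega)$. Hence $\omega_kP=w_k(1+O(\ell_k^{-2}))$.

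Choose the real representative of $\varphi_{k+1}$ nearest to $\varphi_k$. Since $16a_k=\omega_kL_k/\sigma_k$, we obtain for admissible $k$

$$\varphi_{k+1}-\varphi_k=\frac{L_k+o(1)}{\sigma_k}\,w_k+O(a_k), \tag{18a}$$
$$y_{k+1}-y_k=\frac{\lambda_k-L_kw_k+o(1)}{\sigma_k}. \tag{18b}$$

In (18b) we used $\log\sigma_{k+1}-\log\sigma_k=\lambda_k/\sigma_k+O(\ell_k^2/\sigma_k^2)$. Both increments are $O(\ell_k/\sigma_k)$.

If $d_k\le2Mu_k$ for all large $k$, then (16) holds. Otherwise, choose $k_0$ as large as needed with $d_{k_0}>2Mu_{k_0}$. Take $\varphi_{k_0}\in(\varphi^*-2\pi,\varphi^*)$, and put
$$D_k:=\varphi^*-\varphi_k .$$
While $D_k\in(0,2\pi)$ we have $d_k=\min\{D_k,\,2\pi-D_k\}$.

**Backward motion is negligible.** Since $\lambda_i\ge\lambda$,
$$\sum_{i\ge k}a_i=O(\ell_k^3/\sigma_k)=o(u_k).$$
The main term of (18a) is positive. Hence, if the indices $k_0,\dots,j-1$ are admissible,

$$D_j\le D_k+o(u_k),\qquad k_0\le k\le j, \tag{19}$$

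uniformly in $j$. Taking $k=k_0$, we get

$$2\pi-D_j>Mu_{k_0}\ge Mu_j. \tag{20}$$

**All indices $k\ge k_0$ are admissible.** Suppose not, and let $k_2$ be the first inadmissible index. By (20), $D_{k_2}<cu_{k_2}$. Let $k_1$ be the last index in $[k_0,k_2)$ with $D_{k_1}\ge2cu_{k_1}$.

An admissible step changes $D_k$ by $o(u_k)$, and changes $u_k$ by a factor $1+o(1)$. Therefore
$$cu_k\le D_k\le3cu_k,\qquad k_1\le k<k_2 .$$
For these $k$, (17b) and (18b) give $y_{k+1}-y_k\ge1/(2\sigma_k)$.

Let $k_3$ be the smaller of $k_2$ and the first index $k$ with $\sigma_k\ge2\sigma_{k_1}$. The numbers $y_k$, $k_1\le k<k_3$, increase with gaps at least $1/(4\sigma_{k_1})$. By (19), they lie in an interval of length $\log2+o(1)$. Since $\omega_k\le\omega_{k_1}$, comparison with an integral gives
$$\sum_{k_1\le k<k_3}w_k=O\Big(1+\sigma_{k_1}\int_{-\pi}^{\pi}\frac{\omega_{k_1}^2\,dy}{\omega_{k_1}^2+4\sin^2(y/2)}\Big)=O(1+\sigma_{k_1}\omega_{k_1})=O(\ell_{k_1}^2).$$
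By (18a), $\varphi_{k_3}-\varphi_{k_1}=O(\ell_{k_1}^3/\sigma_{k_1})=o(u_{k_1})$. Thus
$$D_{k_3}\ge(2c-o(1))\,u_{k_1}.$$
If $k_3=k_2$, this contradicts $D_{k_2}<cu_{k_2}$. If $k_3<k_2$, then $u_{k_3}\le(\frac12+o(1))u_{k_1}$. So $D_{k_3}>2cu_{k_3}$, contradicting the choice of $k_1$.

Consequently (17)–(20) apply at all indices from $k_0$ on. Since $D_k$ changes by $o(u_k)$ at each step while $d_k\ge cu_k$, it remains in $(0,2\pi)$.

**Proof of (16).** Call $k\ge k_0$ a *crossing* if $y_k<2\pi\nu\le y_{k+1}$ for some integer $\nu$. At a crossing,
$$|y_k-2\pi\nu|=O(\ell_k/\sigma_k)=O(\omega_k/\ell_k),$$
so $w_k=1-O(\ell_k^{-2})$ and $L_kw_k=L_k+o(1)$. The left side of (18b) is positive, and therefore $\lambda_k>L_k-1$. By (17a) and (20),

$$D_k<Mu_k\quad\text{at every crossing}. \tag{21}$$

The angles $\varphi_k$ stay in an interval of length $2\pi$, while $\log\sigma_k$ tends to infinity with increments $o(1)$. Whenever $\log\sigma_k$ increases by at least $5\pi$, the number $y_k$ increases by at least $3\pi$, and a crossing occurs.

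So every large $j$ is preceded by a crossing $k$ with $\sigma_j\le e^{5\pi+1}\sigma_k$. For this $k$ we have $u_k=O(u_j)$. By (19) and (21),
$$d_j\le D_j\le(M+o(1))\,u_k=O(u_j).$$
This proves (16), and hence (14).

**Proof of (10).** By (14), $\lambda_k\ge\frac12\log\sigma_k$ for large $k$. Since $\sigma_k\ge\lambda k-O(1)$, summation gives $\sigma_k\ge\frac14k\log k$ for large $k$. The function $\log^4\sigma/\sigma$ is eventually decreasing, so $u_k=O(\log^3k/k)$. Now (10) follows from (13) and (14). □

**Corollary.** Let $m=2$ and $\nu>0$. Consider the convex scalarizations satisfying
$$\Phi(r)=\|r\|\,\big(1+O(s^{-\nu})\big),\qquad s=\log(1/\|r\|)\to\infty .$$
If $\nu<2$, one of them gives finite or Q-superlinear local convergence for every system of Theorem 3. If $\nu>2$, each of them has, on every nonsingular linear $2\times2$ system with $\kappa>1$, orbits that start arbitrarily near the solution and converge only linearly.

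*Proof.* For $\nu<2$ use Lemma 2 and Theorem 3. For $\nu>2$ condition (4) holds, and Theorem 2 applies. □

## 5. Examples and Limitations

**Example 1.** Let $f(x)=(x_1,\kappa x_2)$ with $\kappa>1$, and let $x^0=t(\kappa,1)$ with $t>0$. The Euclidean norm and the $\ell_1$ norm, which is the case $\theta_1=\theta_2=0$ of [9], both give
$$x^k=t\rho_\kappa^k\,\big(\kappa,(-1)^k\big).$$
With $\Phi_*$, and $t$ small, the orbit terminates or satisfies (10), however large $\kappa$ is. The function $\Phi_*\circ f$ is convex near $0$, and has the same directional derivatives there as $\|f\|$. So the directional derivatives of a convex function at a sharp minimum do not determine whether the Polyak step converges linearly or superlinearly.

**Example 2.** Let $h$ be a $C^3$ function of two variables with a nondegenerate stationary point, and take $f=\nabla h$. Then
$$\nabla F(x)=\nabla^2h(x)\,\nabla\Phi_*(\nabla h(x)).$$
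Theorem 3 gives finite or Q-superlinear local convergence. Each step uses one gradient and one Hessian–vector product, and nothing is retained from earlier steps.

Theorem 3 is an asymptotic statement, and we do not propose (7) for computation. One revolution of the edge multiplies $\log(1/\|f\|)$ by $e^{2\pi}$, so the superlinear phase may begin far below machine precision. By Theorem 2, no convex function that approaches the Euclidean norm much faster can replace it. We do not claim that the rate (10) is optimal.

The lower bounds of § 2 hold for all $m\ge2$. The construction needs $m=2$, where the line perpendicular to $\nabla\Phi$ does not depend on the unknown Jacobian. We do not know whether a convex scalarization can give superlinear convergence for all regular systems of three or more equations.

## References

[1] R. Adler, *A study of locking phenomena in oscillators*, Proc. IRE **34**(1946), 351–357

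[2] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11**(1959), 1–16

[3] J. Barzilai and J.M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal. **8**(1988), 141–148

[4] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611

[5] M.M. Day, *Polygons circumscribed about closed convex curves*, Trans. Amer. Math. Soc. **62**(1947), 315–319

[6] V.M. Fridman, *On the convergence of methods of steepest descent type*, Uspekhi Mat. Nauk **17**(1962), no. 3, 201–204

[7] C. He, W. Gao, B. Jiang, M. Udell and S. Zhang, *New results on the Polyak stepsize: tight convergence analysis and universal function classes*, arXiv:2512.06231

[8] Y. Levin and A. Ben-Israel, *Directional Newton methods in n variables*, Math. Comp. **71**(2002), 251–262

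[9] Y. Levin and A. Ben-Israel, *An inverse-free directional Newton method for solving systems of nonlinear equations*, pp. 1447–1457 in Progress in Analysis, Vol. 2, World Scientific, 2003

[10] B.T. Polyak, *Minimization of unsmooth functionals*, USSR Comput. Math. Math. Phys. **9**(1969), no. 3, 14–29

[11] Y. Yuan, *A new stepsize for the steepest descent method*, J. Comput. Math. **24**(2006), 149–156
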